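# GROW: Blind scheduling with the optimal tail constant for the M/G/n with regularly varying job sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the response time tail of the M/G/$n$ queue with regularly varying job sizes of tail index above one. The multi-server policies known to attain the optimal tail constant need every job's size. At high load they also need the exact load and fractional use of a server. This paper presents GROW, which needs none of these. It serves jobs in order of least attained service, in uninterrupted quanta that lengthen logarithmically, and it attains the optimal tail constant for every number of servers and every stable load. We then go beyond the constant. Suppose that less than one server is spare, the tail index exceeds two, and the job size density is Pareto-like. A size-aware variant, SPRINT, pushes the tail strictly below the super-server benchmark at all large times, by a polynomially small relative amount. We determine the critical exponent of this improvement, with a matching impossibility result for all policies. Finally, we show that when less than one server is spare, the customary ratio definition of strong tail optimality can be met only if certain erratic competitors are excluded.

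## 1. Introduction

Computing services are often judged by their slowest responses. This raises the question of which scheduling policy minimizes $\mathbb P[T>t]$ for large $t$, where $T$ is a job's response time. We consider it for $n$ servers, load $\rho<1$, and a job size $S$ whose tail is regularly varying with index $\alpha>1$.

With one server, the benchmark is $\mathbb P[S>(1-\rho)t]$ (Wierman and Zwart 2012, Yu and Scully 2024). Reaching it takes no information. Processor Sharing does so without knowing the job sizes, their distribution, or the load (Zwart and Boxma 2000).

With several servers, the benchmark is $\mathbb P[S>\nu t]$, where
$$\delta:=n(1-\rho),\qquad \nu:=\min\{1,\delta\}.$$
A policy's *tail constant* is the limit superior of $\mathbb P[T>t]/\mathbb P[S>\nu t]$, and the best possible value is one. Li, Harchol-Balter, and Scheller-Wolf attain it with SPLIT when $\delta>1$ (Li et al. 2026a) and with DynaSPLIT when $\delta\le1$ (Li et al. 2026b). Both policies use exact job sizes.

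For unknown sizes, the best result we know of concerns TAGS-SPLIT($d$) (Li et al. 2026a). Its tail constant approaches one as a threshold $d$ is tuned, and its analysis relies on an approximation.

This paper strengthens the DynaSPLIT theorem in two ways. We obtain its limit with one parameter-free policy that uses no size information and works at every load. For $\delta<1$, $\alpha>2$, and a Pareto-like density, we also find the optimal exponent of the next term. Table 1 compares the results.

**Table 1.** Results for the M/G/$n$ with regularly varying job sizes.

| Policy | Range | Uses sizes | Tuning | Guarantee |
|---|---|---|---|---|
| SPLIT (Li et al. 2026a) | $\delta>1$ | Yes | None | Tail constant 1 |
| DynaSPLIT (Li et al. 2026b) | $\delta\le1$ | Yes | Exact $\delta$ | Tail constant 1, with fractional service |
| TAGS-SPLIT($d$) (Li et al. 2026a) | All loads | No | Threshold $d$ | Constant near 1, under an approximation |
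| **GROW** (this paper) | All loads | No | None | Tail constant 1 |
| **SPRINT** (this paper) | $\delta<1$, $\alpha>2$, Pareto-like density | Yes | Two exponents | Below the benchmark, at any rate short of the critical exponent |

### 1.1. Background: the role of spare capacity

The quantity $\delta$ is the capacity left after the arriving work has been served. If $\delta>1$, a huge job can keep a server for its whole stay while the other servers handle the remaining traffic. If $\delta<1$, doing so builds a backlog proportional to the huge job's size. The huge job should then receive an average rate of about $\delta$, which is possible only if the servers hardly ever idle while it is present.

### 1.2. The challenge of scheduling without information

DynaSPLIT prescribes this rate directly. Under congestion, a designated job of size $z$ is served at rate $\delta-\delta/(2+\log(1+z))$. A scheduler that knows neither $z$ nor $\delta$ cannot compute this rate, and it does not even know whether a whole server can be spared.

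Giving the huge job the lowest priority would hand it the leftover capacity automatically. However, it can use only one server, so capacity is wasted whenever the other jobs leave two or more servers free.

### 1.3. Results and key ideas

**Key idea: interrupt old jobs less often.** GROW gives a job with attained service $a$ an uninterrupted quantum of length $1+\log(1+a)$. Theorem 1 shows that
$$\mathbb P[T^{\rm GROW}>t]\sim\mathbb P[S>\nu t]$$
for all $n\ge1$, $\rho<1$, and $\alpha>1$.

**Why it works.** Consider a long quantum of a huge job. If $\delta<1$, the other $n-1$ servers soon fall behind and stop idling. The huge job then waits while that backlog is cleared. If $\delta>1$, little backlog forms and the huge job resumes quickly. Either way, it receives the right average rate without anyone computing it.

**Going below the benchmark.** The DynaSPLIT proof controls huge jobs through $\mathbb P[S>(\delta-\Theta(1/\log t))t]$, which approaches the benchmark slowly from above. We show that the benchmark can be undercut. SPRINT serves the last $z^{\theta}$ units of a huge job of size $z$ without interruption, so the job leaves before the resulting backlog is cleared.

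Let $\delta<1$ and $\alpha>2$, and suppose the density is Pareto-like. Theorem 2 shows that
$$\mathbb P[T>t]\le(1-t^{-k})\,\mathbb P[S>\delta t]\quad\text{for all large }t$$
is achievable when $k>\kappa$ and impossible when $0<k<\kappa$, where
$$\kappa:=\frac{\sqrt{\alpha^2+4}-\alpha}{2}.\tag{1}$$
Informally, sprints with $\theta=1-k$ reduce the tail by about $t^{-\alpha-k}$. Sprints longer than $t$ delay other jobs and raise it by about $t^{1-\alpha/(1-k)}$. These effects balance when $k(\alpha+k)=1$, that is, at $k=\kappa$.

**A qualification.** Li et al. (2026b, equation (6)) state that $\liminf\mathbb P[T>t]/\mathbb P[S>\delta t]\ge1$ for every policy. For $\delta<1$, this needs a mild restriction on the policy, as Proposition 2 shows. Their limit theorem for DynaSPLIT is unaffected.

## 2. Problem Setting and Notation

### 2.1. Model and objective

**System.** There are $n\ge1$ unit-speed servers. Jobs arrive in a Poisson process of rate $\lambda$ and have independent sizes distributed as $S>0$. We write $r:=\lambda\mathbf E[S]=n\rho$ and assume $\delta=n-r>0$.

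**Job sizes.** The tail $\overline F(x):=\mathbb P[S>x]$ satisfies $\overline F(ax)/\overline F(x)\to a^{-\alpha}$ for every $a>0$, where $\alpha>1$. Consequently $\overline F(x)=x^{-\alpha+o(1)}$, and $\mathbf E[S^p]<\infty$ for $0<p<\alpha$ (Bingham et al. 1987).

We call the density *Pareto-like* if, on some interval $[x_0,\infty)$, $S$ has a density $f$ for which $xf(x)/\overline F(x)$ is bounded away from zero and infinity. Only Theorem 2(i) uses this condition.

**Policies.** A policy gives the jobs present service rates in $[0,1]$ with sum at most $n$. Preemption loses no work. We consider policies in a stationary regime, with the schedule jointly stationary with the input. The lower bounds allow fractional rates and any information, including knowledge of the future.

**Objective.** The tail constant of a policy $\pi$ is $\limsup_t\mathbb P[T^\pi>t]/\overline F(\nu t)$. We call $\pi$ *strongly tail optimal against* a class of policies if
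$$\limsup_{t\to\infty}\frac{\mathbb P[T^\pi>t]}{\mathbb P[T^{\pi'}>t]}\le1$$
for every $\pi'$ in that class. The customary definition takes the class of all policies (Boxma and Zwart 2007).

A policy is *tame* if $\mathbb P[T^\pi>t]=o(t\overline F(t))$. Every policy with a finite tail constant is tame.

**Tagged job.** A tagged job of size $S$ arrives at time zero and has response time $T$. The other arrivals form a marked Poisson process independent of $S$. For an interval $J$, let $A(J)$ be the total size of the other jobs arriving in $J$. Let $A_w(J)$ be the same sum with each size capped at $w$.

We use the following *charging principle*. Index jobs by the integers in arrival order, and let job $i$ charge job $j$ an amount $w(i,j)\ge0$ according to a shift-invariant rule. Stationarity gives $\mathbf E[w(0,j)]=\mathbf E[w(-j,0)]$. Summing over $j$ shows that the tagged job's expected charge sent equals its expected charge received.

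The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on fixed parameters, but not on $t$ or the tagged size.

### 2.2. Preliminaries: the first-order lower bound

The argument behind the next proposition is due to Wierman and Zwart (2012); see also Yu and Scully (2024, Appendix A). We include it to establish the exact form we need.

**Proposition 1.** *If $\delta\ge1$, or if $\pi$ is tame, then*
$$\liminf_{t\to\infty}\frac{\mathbb P[T^\pi>t]}{\overline F(\nu t)}\ge1.$$
*In particular, every policy has tail constant at least one.*

*Proof.* For $\delta\ge1$, use $T\ge S$. Now let $\delta<1$ and let $\pi$ be tame. Fix $\eta>0$, and choose $M$ and $\epsilon\in(0,1)$ with
$$(1-\epsilon)\lambda\mathbf E[S;S\le M]>r-\eta/2.$$
Call the tagged job *regular* if both of the following hold:

- No job larger than $\delta t$ arrives in $(0,t]$.
- The jobs of size at most $M$ arriving in $(0,(1-\epsilon)t]$ have total size at least $(r-\eta/2)t$.

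Regularity is independent of $S$. Its probability tends to one, by the law of large numbers and $t\overline F(t)\to0$.

Suppose the tagged job is regular, $S>(\delta+\eta)t$, and $T\le t$. The other jobs receive at most $(r-\eta)t$ service in $[0,t]$. Hence at least $\eta t/(2M)$ of the jobs in the second condition are unfinished at time $t$, and each has response time greater than $\epsilon t$. Charge each of them one unit.

By the first condition, no job is charged twice. The charging principle gives
$$\frac{\eta t}{2M}\,\mathbb P[\text{regular},\ S>(\delta+\eta)t,\ T\le t]\le\mathbb P[T>\epsilon t]=o(t\overline F(t)).$$
Thus $\mathbb P[T>t]\ge(1-o(1))\overline F((\delta+\eta)t)$, and we let $\eta\downarrow0$. Finally, a policy that is not tame has an infinite tail constant. ∎

Tameness cannot simply be dropped. Appendix A proves the following.

**Proposition 2.** *If $\delta<1$, some policy satisfies $\liminf_t\mathbb P[T>t]/\overline F(\delta t)<1$. Consequently, when $\delta<1$, no policy is strongly tail optimal against all policies.*

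## 3. GROW and SPRINT: Policy Design and Proof Roadmap

### 3.1. The policies

A *quantum function* is either $q(a)=1+\log(1+a)$ or $q(a)=(1+a)^\beta$ with $\beta\in(0,1)$. In both cases $q$ is increasing, and
$$1\le q(a)\le1+a,\qquad q(2a+1)\le2q(a).\tag{2}$$
A *busy period* is a maximal interval during which the system is nonempty.

**Definition 1 (Quantum policy).** On arrival, a job of size $z$ is assigned a *sprint length* $b\in[0,z/2]$. This length may depend on $z$ and on the sizes of earlier jobs in the same busy period. Service proceeds as follows.

1. The first $z-b$ units of work are divided into *ordinary quanta*. One that starts at attained service $a$ has length $\min\{q(a),z-b-a\}$.
2. If $b>0$, the last $b$ units form a single quantum, the *sprint*.
3. A quantum runs on one server without interruption. When it ends, an unfinished job rejoins the waiting jobs.
4. A free server immediately starts the next quantum of the waiting job with the least attained service, if any job waits. Ties are broken by arrival order.

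**Definition 2 (GROW).** GROW is the quantum policy with $q(a)=1+\log(1+a)$ and no sprints.

GROW needs no sizes, since it simply runs a job for $q(a)$ time units or until the job completes.

**Definition 3 (SPRINT).** For $\beta,\theta\in(0,1)$, SPRINT$(\beta,\theta)$ is the quantum policy with $q(a)=(1+a)^\beta$ and the following sprints. A job of size $z$ gets $b=z^\theta$ if $z^\theta\le z/2$ and $z$ is at least twice the size of every earlier job in its busy period. Otherwise it gets $b=0$.

The main results are the following two theorems.

**Theorem 1 (Blind optimality at every load).** *Let $n\ge1$ and $\rho<1$, and let the job size tail be regularly varying with index $\alpha>1$. Then*
$$\lim_{t\to\infty}\frac{\mathbb P[T^{\rm GROW}>t]}{\mathbb P[S>\min\{1,\delta\}\,t]}=1.$$
*Hence GROW has the smallest tail constant of all policies. It is strongly tail optimal against all policies if $\delta\ge1$, and against all tame policies if $\delta<1$.*

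**Theorem 2 (Sharp second-order exponent).** *Let $n\ge1$ and $0<\delta<1$, and let the job size tail be regularly varying with index $\alpha>2$. Define $\kappa$ by (1), and consider the property*
$$\mathbb P[T^\pi>t]\le(1-t^{-k})\,\mathbb P[S>\delta t]\quad\text{for all sufficiently large }t.\tag{3}$$

*(i) If $k>\kappa$ and the density is Pareto-like, then SPRINT$(\beta,\theta)$ satisfies (3), for parameters depending only on $\alpha$ and $k$.*

*(ii) If $0<k<\kappa$, then no policy satisfies (3).*

### 3.2. Proof Roadmap

Following Li et al. (2026a,b), we separate small, large, and huge jobs. For a small constant $\epsilon>0$ and a threshold $h_t$ near $\nu t$,
$$\mathbb P[T>t]\le\mathbb P[T>t,\ S\le\epsilon t]+\mathbb P[T>t,\ \epsilon t<S\le h_t]+\overline F(h_t).\tag{4}$$

**Small jobs.** A small job is delayed by the early portions of other jobs and by long quanta already in progress. The first source is controlled by concentration of capped work. The second is controlled by the slow growth of $q$ and the rarity of long sprints.

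**Large jobs.** We bound the idle time during each of the job's quanta. Conservation of work then bounds its response time, with one argument for all loads.

**Huge jobs.** These supply the main term. Under GROW we take $h_t$ just below $\nu t$. Under SPRINT we can take it above $\delta t$, which produces the improvement in (3).

Section 4 develops these estimates and proves Theorem 1. Section 5 proves Theorem 2.

## 4. Proof of Blind Tail Optimality

Until Section 4.4, we consider an arbitrary quantum policy. Fix $p\in(1,\alpha)$.

We record two consequences of Definition 1. First, by (2) and $b\le z/2$, a quantum starting at attained service $a$ ends at attained service at most $2a+1$.

Second, by (2), the integral of $1/q$ over a full ordinary quantum is at least $1/2$. Allowing for one shortened quantum and one sprint, a job of size $x$ has at most
$$K(x):=2+2\int_0^x\frac{da}{q(a)}$$
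quanta. For logarithmic quanta, $K(x)\sim2x/\log x$. For power quanta, $K(x)\le C(1+x)^{1-\beta}$.

### 4.1. The state seen on arrival

Let $V$ be the work that the tagged job finds in the system. Let $Z$ be the largest size among earlier jobs of its busy period, with $Z=0$ if there are none. Let $Z_t$ be the maximum of $Z$ and the sizes arriving in $(0,t]$. These variables are independent of the tagged size.

**Lemma 1.** *A quantum policy has a stationary regime, in which $\mathbf E[V^{p-1}]$ and $\mathbf E[Z^{p-1}]$ are finite. Moreover,*
$$\mathbb P[Z_t>z]\le Cz^{1-p}\qquad(z\ge t\ge1).\tag{5}$$

*Proof.* Let $\phi(z):=z+(n-1)(z-M)^+$, with $M$ so large that $\lambda\mathbf E[\phi(S)]<n$. Let $\Psi$ be the sum of $\phi$ over the remaining sizes of the jobs present.

Whenever $\Psi>nM$, it decreases at rate at least $n$ between arrivals. If at least $n$ jobs are present, this holds because all servers are busy. Otherwise every job is in service, and some job has remaining size above $M$, where $\phi$ has slope $n$.

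Start at the beginning of a busy period. Let $U$ be the workload of a single server of speed $n$, initially empty, that receives the same jobs with each size $z$ replaced by $\phi(z)$. Applying the drift bound over each excursion of $\Psi$ above $nM$ gives $\Psi\le nM+U$. Thus, when $U=0$, our system holds at most $nM$ work. It empties within $nM$ time units unless another job arrives.

The length $B$ of our busy period therefore satisfies
$$B\le\sum_{i=1}^N(B_i+nM).$$
Here the $B_i$ are the busy periods of $U$, and $N$ indexes its first idle period longer than $nM$. The variable $N$ is geometric and independent of the $B_i$.

In a stable M/G/1 queue whose service time tail is regularly varying with index $\alpha>1$, the busy period tail is regularly varying with the same index (De Meyer and Teugels 1980). This applies to $\phi(S)/n$. Hence $\mathbf E[B_1^p]<\infty$, and so $\mathbf E[B^p]<\infty$.

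The policy restarts whenever the system empties, so it has a stationary regenerative version. In that version, let $B^*$ be the length of the busy period covering time zero, or zero if the system is empty. Then
$$\mathbf E[(B^*)^{p-1}]=\frac{\mathbf E[B^p]}{\mathbf E[B]+1/\lambda}<\infty.$$
By PASTA, the tagged job sees this stationary system, in which $V\le nB^*$ and $Z\le B^*$. Finally, $\mathbb P[Z_t>z]\le\mathbb P[Z>z]+\lambda t\overline F(z)$, which gives (5). ∎

### 4.2. Small jobs: long quanta rarely get in the way

Define the event
$$\mathcal Q_t:=\{K(S)\,q(Z_t)\ge\delta t/(16n)\}.$$
Let $\mathcal H_t$ be the event that, for some $u\le0$, the interval $[u,t]$ lies within one busy period and at least $\delta(t-u)/8$ units of sprint work are performed in it.

**Lemma 2.** *For every sufficiently small $\epsilon>0$,*
$$\mathbb P[T>t,\ S\le\epsilon t]\le\mathbb P[\mathcal Q_t,\ S\le\epsilon t]+\mathbb P[\mathcal H_t,\ S\le\epsilon t]+O(t^{-2\alpha}).$$

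*Proof.* Put $y:=\epsilon t$ and $w:=3y$, and take $t$ large enough that $y\ge1$.

**Step 1: Account for the capacity used while the tagged job waits.** Suppose $S=x\le y$ and $T>t$. Call a quantum *low* if it starts at attained service at most $y$, and *high* otherwise. The low quanta of a job of size $z$ have total length at most $\min\{z,w\}$. All quanta of the tagged job are low. No high quantum starts while a low quantum is left waiting.

Let $u\le0$ be the smallest time such that some low quantum is waiting at every instant of $[u,0)$. Just before $u$, no low quantum waits. Only the jobs then in service can have low work left, so the remaining low work is at most $nw$.

Let $\mathcal W$ consist of $[u,0)$ and the times in $[0,t]$ at which the tagged job waits. Its length is at least $t-u-x$, and it is a union of at most $K(x)+1\le2K(x)$ intervals.

During each of these intervals, all servers are busy and no high quantum starts. Thus at most $n$ high quanta overlap each interval. Every ordinary one among them has length at most $q(Z_t)$.

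Write $H$ for the sprint work performed in $[u,t]$. Counting the work done during $\mathcal W$ gives
$$n(t-u-x)\le nw+A_w([u,t])+2nK(x)q(Z_t)+H.$$
Since $n=r+\delta$ and $x\le y$, it follows that
$$\tfrac\delta2(t-u)\le4ny+X+2nK(x)q(Z_t)+H,\tag{6}$$
where
$$X:=\sup_{v\ge0}\{A_w([t-v,t])-(r+\delta/2)v\}.$$

Take $\epsilon\le\delta/(32n)$, so that $4ny\le\delta t/8$. If $X\le\delta t/8$ and $\mathcal Q_t$ fails, then (6) gives $H\ge\delta(t-u)/8$, so $\mathcal H_t$ occurs. It remains to bound $\mathbb P[X>\delta t/8]$.

**Step 2: Concentrate the capped work.** Fix $\gamma\in(0,1/2]$ with $1+2\gamma<\alpha$, and put $\tau:=\gamma(\log w)/w$. We use $e^a\le1+a+a^2e^a$ for $a\ge0$, together with
$$e^{\tau(S\wedge w)}\le w^\gamma,\qquad \mathbf E[(S\wedge w)^2]\le w^{1-2\gamma}\,\mathbf E[S^{1+2\gamma}].$$
For large $t$, these give
$$\lambda\mathbf E[e^{\tau(S\wedge w)}-1]\le\tau(r+Cw^{-\gamma}\log w)\le\tau(r+\delta/2).$$
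Hence $\exp\{\tau[A_w([t-v,t])-(r+\delta/2)v]\}$ is a nonnegative supermartingale in $v$. Its maximal inequality yields
$$\mathbb P[X>\delta t/8]\le e^{-\tau\delta t/8}=w^{-\gamma\delta/(24\epsilon)}.$$
This is $O(t^{-2\alpha})$ once $\epsilon\le\gamma\delta/(48\alpha)$. ∎

**Lemma 3.** *For logarithmic quanta and every sufficiently small $\epsilon>0$,*
$$\mathbb P[\mathcal Q_t,\ S\le\epsilon t]=O(t^{-2\alpha}).$$

*Proof.* Put $\chi:=2\alpha/(p-1)>1$. By (5), $\mathbb P[Z_t>t^\chi]=O(t^{-2\alpha})$. If $Z_t\le t^\chi$ and $S\le\epsilon t$, then
$$K(S)q(Z_t)\le K(\epsilon t)q(t^\chi)\sim2\chi\epsilon t.$$
For $\epsilon<\delta/(32n\chi)$ and large $t$, this rules out $\mathcal Q_t$. ∎

### 4.3. Large jobs: few interruptions mean little waste

**Lemma 4.** *Fix $r'\in[0,r)$. Condition on $S=x\le t$, and let $b$ be the tagged job's sprint length. There is a random variable $\Delta\ge0$ such that $T>t$ implies*
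$$\Delta\ge\delta t+(1-\delta)b-\bigl(1+(n-1-r')^+\bigr)x.\tag{7}$$
*As $t\to\infty$, $\Delta/t\to0$ in probability, uniformly in $x\le t$. If $\alpha>2$, then also*
$$\mathbf E[\Delta\mid S=x]\le C\bigl(\sqrt t+K(t)\bigr).\tag{8}$$

*Proof.* Choose $M$ with $\lambda\mathbf E[S\wedge M]>r'$.

**Step 1: Bound the idle time during one quantum.** Consider a quantum of the tagged job that starts at time $s$ and has length $\ell$. Suppose some server is idle at time $s+v$, where $v<\ell$. Fewer than $n$ jobs are then present. So all but at most $n$ of the arrivals in $(s,s+v]$ have been completed by the other $n-1$ servers.

The total idle time accumulated during $[s,s+v]$ is therefore at most
$$(n-1)v-A_M((s,s+v])+nM\le(n-1-r')^+\ell+\xi,$$
where
$$\xi:=nM+\sup_{v\ge0}\{r'v-A_M((s,s+v])\}.$$
Taking the supremum over idle instants shows that the same bound covers the whole quantum.

The time $s$ is a stopping time, so the law of $\xi$ depends neither on the quantum nor on $x$. For small $\tau>0$, we have $\tau r'\le\lambda\mathbf E[1-e^{-\tau(S\wedge M)}]$. The supermartingale maximal inequality then gives $\mathbb P[\xi>nM+a]\le e^{-\tau a}$. In particular, $\mathbf E[\xi]<\infty$.

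**Step 2: Sum over quanta.** No server idles while the tagged job waits. Let $\Xi$ be the sum of the variables $\xi$ over its quanta. The total idle time $I$ during its stay satisfies
$$I\le(n-1-r')^+x+\Xi,\qquad\mathbf E[\Xi\mid S=x]\le K(x)\,\mathbf E[\xi].\tag{9}$$

**Step 3: Conserve work.** If $T>t$, the tagged job has received at most $x-b$ service by time $t-b$. Otherwise it would have entered its sprint and would finish by time $t$. Accounting for all capacity in $[0,t-b]$ gives
$$n(t-b)\le(x-b)+V+A((0,t-b])+I.$$
Set $D_t:=\sup_{0\le s\le t}\{A((0,s])-rs\}$ and $\Delta:=V+D_t+\Xi$. Substituting (9) proves (7).

The variable $V$ is finite, $D_t/t\to0$ almost surely by the strong law, and $K(t)=o(t)$. This proves the uniform convergence.

If $\alpha>2$, Lemma 1 with $p=2$ gives $\mathbf E[V]<\infty$, and Doob's inequality gives $\mathbf E[D_t]\le2(\lambda t\,\mathbf E[S^2])^{1/2}$. Together with (9), these prove (8). ∎

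### 4.4. Huge jobs and completing the proof

*Proof of Theorem 1.* Fix $\eta\in(0,1)$, take $h_t:=(1-\eta)\nu t$, and choose $\epsilon$ sufficiently small. GROW has no sprints, so $\mathcal H_t$ cannot occur. By Lemmas 2 and 3, the first term of (4) is $O(t^{-2\alpha})=o(\overline F(t))$.

For the second term, note that
$$1+(n-1-r)^+=\max\{1,\delta\}=\delta/\nu.$$
We can therefore choose $r'<r$ so that the right side of (7) is at least $\eta\delta t/2$ for all $x\le h_t$. Lemma 4 gives $\mathbb P[T>t\mid S=x]\to0$ uniformly in these $x$. The second term is thus $o(1)\overline F(\epsilon t)=o(\overline F(t))$.

Only the huge jobs remain, so
$$\limsup_{t\to\infty}\frac{\mathbb P[T>t]}{\overline F(\nu t)}\le(1-\eta)^{-\alpha}.$$
Letting $\eta\downarrow0$ shows that the tail constant is at most one. In particular, GROW is tame. Proposition 1 supplies the matching lower limit and the comparisons with other policies. ∎

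## 5. Proof of the Second-Order Exponent

Throughout this section, $\delta<1$, $\alpha>2$, and $p\in(2,\alpha)$. We use the facts $\kappa(\alpha+\kappa)=1$ and $\kappa<1/\alpha<1/2$. Sections 5.1–5.3 concern SPRINT, and Section 5.4 concerns arbitrary policies.

### 5.1. Small jobs: the cost of sprints

**Proposition 3.** *Under SPRINT$(\beta,\theta)$, for every sufficiently small $\epsilon>0$,*
$$\mathbb P[T>t,\ S\le\epsilon t]=O\bigl(t^{1-2p}+t^{-(p-1)/\beta}+t^{1-p/\theta}\bigr).$$

*Proof.* We bound the two events in Lemma 2.

**Ordinary quanta.** Given $S=x\le\epsilon t$, the event $\mathcal Q_t$ implies
$$1+Z_t\ge c_0\,t\Bigl(\frac{t}{1+x}\Bigr)^{(1-\beta)/\beta},$$
where $c_0>0$ does not depend on $\epsilon$. For small $\epsilon$ and large $t$, the right side is at least $4t$, and $1+x\le t$.

Put $a:=\min\{p,(p-1)(1-\beta)/\beta\}$. By (5),
$$\mathbb P[\mathcal Q_t\mid S=x]\le Ct^{1-p}\Bigl(\frac{1+x}{t}\Bigr)^{a}.$$
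Since $\mathbf E[(1+S)^a]<\infty$, we obtain
$$\mathbb P[\mathcal Q_t,\ S\le\epsilon t]\le Ct^{1-p-a}\le C\bigl(t^{1-2p}+t^{-(p-1)/\beta}\bigr).$$

**Sprints.** Within a busy period, successively assigned sprint lengths grow by a factor of at least $2^\theta$. Any collection of them has total length at most $(1-2^{-\theta})^{-1}$ times its longest member.

On $\mathcal H_t$, some sprint overlapping $[u,t]$ therefore has length $\ell\ge c_1(t-u)$, where $c_1:=(1-2^{-\theta})\delta/8$. If it starts at time $s$, then $s\le t$ and $s+\ell\ge u\ge-\ell/c_1$. Thus $\ell\ge c_1t$, and the tagged job arrives in
$$[s-t,\ s+c_2\ell],\qquad c_2:=1+1/c_1.\tag{10}$$

Call a job *crowded* if more than $2\lambda t$ jobs arrive in the $t$ time units after it. This has probability at most $e^{-ct}$. Let every job whose sprint has length $\ell\ge c_1t$ charge one unit to each uncrowded job arriving in its interval (10).

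At most $2\lambda t+1$ uncrowded jobs arrive in $[s-t,s]$, as one sees by considering the first of them. Since $s$ is a stopping time at which $\ell$ is known, the conditional mean number of arrivals in $(s,s+c_2\ell]$ is $\lambda c_2\ell$. For $t\ge1$, the expected charge sent by such a job is therefore at most $C\ell$.

On $\mathcal H_t$, the tagged job is either crowded or charged. The charging principle gives
$$\mathbb P[\mathcal H_t]\le e^{-ct}+C\,\mathbf E[S^\theta;\ S^\theta\ge c_1t]\le Ct^{1-p/\theta},$$
where the last step uses $\mathbf E[S^p]<\infty$. ∎

### 5.2. Large jobs: the benefit of sprints

For $\epsilon\in(0,\delta)$, set
$$g_t:=\tfrac12(1-\delta)(\epsilon t)^\theta,\qquad h_t:=\delta t+g_t.$$
Then $h_t\le t$ for large $t$. A Pareto-like density satisfies, for large $t$,
$$c\,\overline F(t)/t\le f(x)\le C\,\overline F(t)/t\qquad(\epsilon t\le x\le t).\tag{11}$$

**Proposition 4.** *If the density is Pareto-like and $\beta\le1/2$, then under SPRINT$(\beta,\theta)$,*
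$$\mathbb P[T>t,\ \epsilon t<S\le h_t]=O\bigl(t^{-\beta}\,\overline F(t)\log t\bigr).$$

*Proof.* Since $\delta<1$, we have $r>n-1$, so we may take $r'=n-1$ in Lemma 4.

Let $\epsilon t<x\le h_t$, with $t$ large. If $Z\le\epsilon t/2$, the tagged job gets a sprint of length $b=x^\theta$, and $(1-\delta)b\ge2g_t$. By (7), it can then be late only if $\Delta\ge h_t+g_t-x$. Lemma 1, (8), and Markov's inequality give
$$\mathbb P[T>t\mid S=x]\le Ct^{1-p}+\frac{Ct^{1-\beta}}{h_t+g_t-x}.$$
Integrate against $f$, using (11), $p>2$, and
$$\int_{\epsilon t}^{h_t}\frac{dx}{h_t+g_t-x}=O(\log t).\qquad∎$$

### 5.3. Huge jobs and choosing the parameters

*Proof of Theorem 2(i).* Since $\kappa(\alpha+\kappa)=1<\alpha-1$, we can choose $\sigma$ and $\beta$ close to $\kappa$ with
$$\kappa<\sigma<k,\qquad\sigma<\beta<\tfrac12,\qquad\beta(\alpha+\sigma)<\alpha-1.$$
Put $\theta:=1-\sigma$. Then
$$2\alpha-1>\alpha+\sigma,\qquad\frac{\alpha-1}{\beta}>\alpha+\sigma,\qquad\frac\alpha\theta-1>\alpha+\sigma.$$
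The last inequality is equivalent to $\sigma(\alpha+\sigma)>1$, which holds because $\sigma>\kappa$.

Choose $p$ so close to $\alpha$ that all three inequalities persist when $p$ replaces $\alpha$ on their left sides. Then fix a sufficiently small $\epsilon$. By Propositions 3 and 4, the first two terms of (4) are $o(t^{-\sigma}\overline F(t))$.

By (11), the third term satisfies
$$\overline F(h_t)=\overline F(\delta t)-\int_{\delta t}^{\delta t+g_t}f(x)\,dx\le\overline F(\delta t)-ct^{-\sigma}\overline F(t).$$
Hence $\mathbb P[T>t]\le(1-ct^{-\sigma})\overline F(\delta t)$ for large $t$. Since $\sigma<k$, this proves (3). ∎

### 5.4. No policy has a better exponent

We now show that finishing huge jobs early must delay other jobs, whatever the policy. The gains and losses occur on different time scales, so we compare them through a weighted integral of the tail.

**Proposition 5.** *Let $\alpha<m<\alpha+\kappa$. There is a constant $C$ such that, for every policy and every $R\in\{2,4,8,\dots\}$,*
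$$\int_0^R mt^{m-1}\bigl(\overline F(\delta t)-\mathbb P[T>t]\bigr)\,dt\le C.\tag{12}$$

*Proof.* The condition on $m$ gives $m>2$ and $m-1/m<\alpha$. Choose $p\in(2,\alpha)$ with $p>m-1/m$, and put $\zeta:=1-1/m>1/2$. Constants below depend neither on the policy nor on $R$ or the scale $L$.

Let $Y:=S/\delta$. Define a job's *gain* and *loss* as the positive and negative parts of
$$(Y\wedge R)^m-(T\wedge R)^m.$$
Their means $\Gamma$ and $\Lambda$ are finite, and the left side of (12) equals $\Gamma-\Lambda$.

For $L\in\{1,2,4,\dots,R/2\}$, let $G_L$ be the length of $\{v\in[L,2L]:T\le v\le Y\}$. Then $G_L\le L$, and $G_L>0$ implies $S>\delta L$. The gain equals $\int_0^Rmv^{m-1}\mathbf 1\{T\le v\le Y\}\,dv$, so
$$\Gamma\le1+\sum_L m(2L)^{m-1}\,\mathbf E[G_L].\tag{13}$$

**Step 1: Identify work that is costly to postpone.** Fix $\eta>0$ with $\lambda\eta\,\mathbf E[S^{1+1/m}]\le\delta/8$. Consider integers $s\in[L,2L]$ and $b\in[L^\zeta,L]$. Call a job of size $z$ arriving at time $s-d\in(0,s)$ *$(s,b)$-old* if
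$$d\ge\max\{\eta b z^{1/m},\ 2z/\delta\}.$$
Let $W_{s,b}$ be the total size of these jobs. For large $L$,
$$\mathbf E[W_{s,b}]\ge rs-\lambda\eta b\,\mathbf E[S^{1+1/m}]-\frac{2\lambda}{\delta}\mathbf E[S^2]\ge rs-\frac{\delta b}4.$$

The Poisson exponential formula and $e^{-a}\le1-a+a^2/2$ for $a\ge0$ give, for $\tau\ge0$,
$$\log\mathbf E\bigl[e^{-\tau(W_{s,b}-\mathbf E[W_{s,b}])}\bigr]\le\tfrac12\tau^2\lambda s\,\mathbf E[S^2].$$
Chernoff's bound then yields
$$\mathbb P[W_{s,b}<rs-\delta b/2]\le e^{-cb^2/s}\le e^{-cL^{2\zeta-1}}.$$

Call the tagged job *$L$-regular* if $W_{s,b}\ge rs-\delta b/2$ for all these pairs $(s,b)$, and no job larger than $\delta L$ arrives in $(0,2L]$. This property is independent of $S$. There are $O(L^2)$ pairs and $2\zeta>1$, so
$$\mathbb P[\text{not }L\text{-regular}]\le CL^{1-p}.\tag{14}$$
Enlarging $C$ makes (14) valid for all $L$.

**Step 2: An early finish causes losses.** Let $\mathcal E_L$ be the event that the tagged job is $L$-regular and $G_L\ge4L^\zeta$. On $\mathcal E_L$, round the endpoints of the interval defining $G_L$ inward to integers. This gives a pair $(s,b)$ from Step 1 with
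$$T\le s,\qquad S\ge\delta(s+b),\qquad b\ge G_L/2.$$
The other jobs receive at most $ns-\delta(s+b)=rs-\delta b$ service during $[0,s]$. Therefore $(s,b)$-old jobs of total size at least $\delta b/2$ are unfinished at time $s$.

Consider one of them, with size $z$ and arrival time $s-d$. Its response time exceeds $d$, while $d\le R$ and $z/\delta\le d/2$. Its loss is at least
$$d^m-(d/2)^m\ge\tfrac12d^m\ge\tfrac12(\eta b)^mz.$$
Summing, the jobs arriving in $(0,2L]$ have total loss at least $\eta^m\delta b^{m+1}/4\ge cG_L^{m+1}$.

Let each job for which $\mathcal E_L$ occurs charge every job arriving in the next $2L$ time units the amount of that later job's loss. A charging job is larger than $\delta L$, and no other job of such size arrives within $2L$ time units after it. Hence no job is charged twice, and the charging principle gives
$$\mathbf E[G_L^{m+1};\ \mathcal E_L]\le C\Lambda.\tag{15}$$

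**Step 3: Sum over scales.** We split $\mathbf E[G_L]$ into three cases: $G_L<4L^\zeta$, the tagged job is not $L$-regular, or $\mathcal E_L$ occurs. In each case only $S>\delta L$ contributes, and $\overline F(\delta L)\le CL^{-p}$.

Use (14) and independence in the second case. Use Hölder's inequality and (15) in the third. This gives
$$\mathbf E[G_L]\le C\Bigl(L^{\zeta-p}+L^{2-2p}+\Lambda^{1/(m+1)}L^{-pm/(m+1)}\Bigr).$$
After multiplication by $L^{m-1}$, the three exponents of $L$ are
$$m-\frac1m-p,\qquad m+1-2p,\qquad\frac{m}{m+1}\Bigl(m-\frac1m-p\Bigr).$$
The first and third are negative by the choice of $p$. The second is negative because $m+1<p+3/2<2p$.

The dyadic sums in (13) are therefore bounded uniformly in $R$. Hence
$$\Gamma-\Lambda\le C+C\Lambda^{1/(m+1)}-\Lambda,$$
and the right side is bounded above over $\Lambda\ge0$. ∎

*Proof of Theorem 2(ii).* Suppose (3) holds with $0<k<\kappa$, and choose $m\in(\alpha+k,\alpha+\kappa)$. For large $t$, the integrand in (12) is at least
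$$mt^{m-1-k}\,\overline F(\delta t)=t^{m-\alpha-k-1+o(1)}.$$
Its integral diverges, contradicting Proposition 5. ∎

## 6. Related Work

**Single-server systems.** The asymptotic $\mathbb P[T>t]\sim\mathbb P[S>(1-\rho)t]$ is known for Processor Sharing (Zwart and Boxma 2000) and for SRPT and related policies (Nuyens et al. 2008). Scheduling by attained service with growing quanta is the classical multilevel feedback idea. Scully et al. (2020) give conditions under which single-server policies of this kind have a response time tail of optimal order. In that setting, limiting preemption is a restriction to be tolerated. In ours, it is what prevents the loss of capacity.

**Multi-server systems.** Li et al. (2026a) showed that multi-server SRPT is weakly but not strongly tail optimal. They also identified better packing as a benefit of favoring large jobs. Our three-way split by job size comes from their work.

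Comparing high-priority work with a fast single server follows Grosof et al. (2018). Li et al. (2026b) control capped work with an exponential supermartingale, as we do, and the tilt in Lemma 2 is the standard one for truncated sums (Fuk and Nagaev 1971). To our knowledge, the idle-time bound in Lemma 4, the use of final sprints, and Proposition 5 are new.

## 7. Conclusion

For regularly varying job sizes with $\alpha>1$, the optimal tail constant of the M/G/$n$ can be attained without job sizes, load information, or fractional service. Logarithmically growing quanta suffice at every stable load.

When $\delta<1$, $\alpha>2$, and the density is Pareto-like, a size-aware policy can also stay below the super-server benchmark at all large times. The critical exponent of the relative improvement is $(\sqrt{\alpha^2+4}-\alpha)/2$. We leave open the endpoint $k=\kappa$, the second-order behavior for $\alpha\le2$, and the best second-order exponent without size information.

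## Appendix A. Proof of Proposition 2

We construct a policy that does unusually well along a sparse sequence of times. Let $\chi$ be as in the proof of Lemma 3, and set
$$t_1:=2,\qquad t_{i+1}:=2t_i^\chi/\delta,\qquad\omega:=\delta/32,\qquad\delta':=\delta+(1-\delta)\omega/2.$$
Then $\delta<\delta'<1$, and the intervals $J_i:=(\delta t_i,\delta't_i]$ are disjoint.

Use logarithmic quanta. For each $i$, give a sprint of length $\omega t_i$ to the first job of each busy period whose size lies in $J_i$. Give no other sprints. This is a quantum policy. We evaluate it at $t=t_i$ as $i\to\infty$, with $\epsilon$ sufficiently small.

**Small jobs.** Suppose $S\le\epsilon t$ and $Z_t\le t^\chi$. Then no job with size in $J_{i+1}\cup J_{i+2}\cup\cdots$ has joined the tagged job's busy period by time $t$. The sprint work in that period up to time $t$ is at most
$$\omega(t_1+\dots+t_i)\le2\omega t<\delta t/8,$$
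so $\mathcal H_t$ fails. Lemmas 2 and 3 and (5) give $\mathbb P[T>t,\ S\le\epsilon t]=O(t^{-2\alpha})$.

**Large jobs.** Fix $\eta\in(0,1)$ and apply Lemma 4 with $r'=n-1$. For $x\le(1-\eta)\delta t$, the right side of (7) is at least $\eta\delta t$.

For $x\in J_i$, the tagged job gets a sprint whenever $Z\le\delta t$, an event whose probability tends to one. The right side of (7) is then at least $(1-\delta)\omega t/2$. In both ranges, $\mathbb P[T>t\mid S=x]\to0$ uniformly.

**Combining the bounds.** We obtain
$$\mathbb P[T>t]\le o(\overline F(t))+\mathbb P[(1-\eta)\delta t<S\le\delta t]+\overline F(\delta't).$$
Divide by $\overline F(\delta t)$, let $i\to\infty$, and then let $\eta\downarrow0$. This gives
$$\limsup_{i\to\infty}\frac{\mathbb P[T>t_i]}{\overline F(\delta t_i)}\le(\delta/\delta')^\alpha<1.$$

Finally, suppose $\pi$ were strongly tail optimal against all policies. Comparing it with GROW shows that it is tame. By Proposition 1, $\mathbb P[T^\pi>t_i]\ge(1-o(1))\overline F(\delta t_i)$. The policy above then beats $\pi$ by a constant factor along $(t_i)$, a contradiction. ∎

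## References

Bingham NH, Goldie CM, Teugels JL (1987) *Regular Variation*. Cambridge University Press.

Boxma O, Zwart B (2007) Tails in scheduling. *ACM SIGMETRICS Performance Evaluation Review* 34(4).

De Meyer A, Teugels JL (1980) On the asymptotic behaviour of the distributions of the busy period and service time in M/G/1. *Journal of Applied Probability* 17(3):802–813.

Fuk DK, Nagaev SV (1971) Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications* 16(4).

Grosof I, Scully Z, Harchol-Balter M (2018) SRPT for multiserver systems. *Performance Evaluation* 127–128.

Li Z, Harchol-Balter M, Scheller-Wolf A (2026a) SPLIT: SymPathy for Large jobs Improves Tail latency. arXiv:2605.13749.

Li Z, Harchol-Balter M, Scheller-Wolf A (2026b) DynaSPLIT: Strong tail-optimal scheduling for the M/G/n with heavy-tailed job sizes. arXiv:2610.17329.

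Nuyens M, Wierman A, Zwart B (2008) Preventing large sojourn times using SMART scheduling. *Operations Research* 56(1).

Scully Z, van Kreveld L, Boxma O, Dorsman JP, Wierman A (2020) Characterizing policies with optimal response time tails under heavy-tailed job sizes. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 4(2), Article 30.

Wierman A, Zwart B (2012) Is tail-optimal scheduling possible? *Operations Research* 60(5).

Yu G, Scully Z (2024) Strongly tail-optimal scheduling in the light-tailed M/G/1. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 8(2), Article 27.

Zwart AP, Boxma OJ (2000) Sojourn time asymptotics in the M/G/1 processor sharing queue. *Queueing Systems* 35.
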